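# A sharp threshold for exact source identification in parabolic optimal control with measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the identification of instantaneous point sources in the heat equation in $d$ space dimensions by optimal control with space-time measures. The tracking term is the $L^q$ norm on the whole cylinder, where $1<q\le 2$ and $q<1+2/d$. The data are the state of finitely many sources inside the control domain, plus noise in $L^m$ with $m>1+2/d$. We prove that $q=1+1/d$ is a sharp threshold.

For $q\ge 1+1/d$, small noise and a suitable penalty parameter, the interior atoms of the optimal control lie exactly at the true positions and times. The control then converges in the total variation norm, linearly in the noise level. No separation, sign or nondegeneracy condition is needed. For $q<1+1/d$, generic noise removes all interior atoms, and norm convergence can fail even for exact data.

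We also treat the variational discretization of Herberg, Hinze and Schumacher on boxes with $d\le3$, quasi-uniform meshes and $\tau\sim h^2$. For generic small noise and a suitable penalty parameter, the number of active nodes near each source stays bounded under refinement if $q>1+1/d$, and tends to infinity if $q<1+1/d$.

## 1 Introduction

We study the problem

$$
\min_{u\in\mathcal M(\bar Q_c)} J(u):=\tfrac1q\|Su-y_{\rm d}\|_{L^q(Q)}^q+\alpha\|u\|_{\mathcal M(\bar Q_c)},\tag{$P$}
$$

in which $\alpha>0$ and the state $Su$ is the solution of

$$
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times(0,T),\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=0.\tag{1}
$$

The domain $\Omega\subset\mathbb R^d$ is bounded and Lipschitz, and the control domain is an open cylinder $Q_c=\Omega_c\times I_c\subset\subset Q$. We write $\mathcal M=\mathcal M(\bar Q_c)$ for the space of real Borel measures on $\bar Q_c$ with the total variation norm, and $\|\cdot\|_\ell$ for the norm of $L^\ell(Q)$. Throughout the paper,

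$$
1<q\le2\qquad\text{and}\qquad q<1+2/d.\tag{2}
$$

Then $(P)$ has a unique solution $\bar u$.

The problem is due to Casas and Kunisch [4]. We have fixed their second control, the initial datum, at zero. Herberg, Hinze and Schumacher [10] motivate it by the task of finding where and when a pollutant was released. They construct a discretization whose controls are Dirac measures in space-time, and in a coarse-grid experiment they recover a source exactly. Their convergence theorem gives weak-$*$ convergence and convergence of the norms, which cannot distinguish a Dirac measure from a narrow cloud. It remains to decide whether $(P)$ itself returns the point sources.

To this end, let

$$
y_{\rm d}=Su^\dagger+e,\qquad u^\dagger\in\mathcal M,\qquad e\in L^m(Q),\qquad 1+2/d<m<\infty.\tag{3}
$$

In particular, bounded noise $e$ is admitted. The main case is

$$
u^\dagger=\sum_{i=1}^Nc_i\delta_{z_i},\qquad c_i\neq0,\qquad z_i=(x_i,t_i)\in Q_c\ \text{ distinct}.\tag{4}
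$$

The answer depends on $q$ and is given by the following two theorems.

**Theorem 1.** *Let $q\ge1+1/d$ and assume (3) and (4). There is a constant $C$, depending only on $Q,Q_c,q,m$ and the points $z_i$, such that for all $\alpha>0$ and all $e$,*

$$
\|\bar u-u^\dagger\|_{\mathcal M}\le C\Big(\alpha^{1/(q-1)}+\frac{\|e\|_m^q}{\alpha}\Big).\tag{5}
$$

*If the right hand side is less than $\min_i|c_i|$, then the atoms of $\bar u$ in $Q_c$ are precisely $z_1,\dots,z_N$, and they have the signs of the $c_i$.*

For $\|e\|_m\le\varepsilon$ and $\alpha=\varepsilon^{q-1}$, the error is $O(\varepsilon)$. Small noise changes the amplitudes and may create a remainder of mass $O(\varepsilon)$, but it moves neither the positions nor the times.

**Theorem 2.** *Let $q<1+1/d$.*

*(a) Assume (3) and (4) and fix $\alpha>0$. For all $e$ in a dense $G_\delta$ subset of $L^m(Q)$, the optimal control has no atom in $Q_c$.*

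*(b) For each $z_1=(x_1,t_1)\in Q_c$ there is a set of positions $x\in\Omega_c$ of positive Lebesgue measure with the following property. If $u^\dagger=\delta_{(x,t_1)}-\delta_{z_1}$ and $e=0$, then $\|\bar u-u^\dagger\|_{\mathcal M}\ge1$ for every $\alpha>0$.*

Thus, within the range (2), *the optimal controls for exact data converge in norm as $\alpha\to0$ for every source (4) if and only if $q\ge1+1/d$.* The good exponents are $q=2$ for $d=1$, $\frac32\le q<2$ for $d=2$, and $\frac43\le q<\frac53$ for $d=3$.

Strictly above the threshold, point sources are also identified against an arbitrary unknown background.

**Theorem 3.** *Let $q>1+1/d$ and let $u^\dagger\in\mathcal M$ be arbitrary. Let $\bar u_n$ solve $(P)$ with parameter $\alpha_n$ and data (3) with noise $e_n$. If $\alpha_n\to0$ and $\|e_n\|_m^q/\alpha_n\to0$, then*

$$
\sum_{z\in Q_c}\big|\bar u_n(\{z\})-u^\dagger(\{z\})\big|\to0 .
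$$

The proofs are given in Sections 3 and 4. They rest on the fact that a Dirac mass in the control error produces a singularity of order $\gamma=2-d(q-1)$ in the adjoint state. For $\gamma\le1$ this is a cusp, which can hold a maximum in place. For $\gamma>1$ the adjoint state is differentiable in space, and a small tilt displaces the maximum. The main difficulty is to rule out that, for $\gamma\le1$, the optimal control replaces an atom by a nearby cloud. We do this by comparing the state error with its translate by a vector that points from the source into the cloud.

The state is observed near the sources, so the data (3) contain their singularities. The question is whether the convex problem $(P)$, which measures the misfit only in $L^q$, preserves them. We make no claim about observation away from the sources.

We now comment on earlier work. Sparse control in measure spaces was developed in [5] for elliptic and in [3, 4] for parabolic equations. Pieper and Vexler [15] proved a regularity result for the elliptic problem which excludes Dirac measures for bounded desired states. Corollary 8 below is related to it.

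For general inverse problems in spaces of measures, Bredies and Pikkarainen [1] obtain weak-$*$ convergence and rates in the Bregman distance. For smooth kernels, Duval and Peyré [6] show under a nondegeneracy condition that the number of atoms is stable. There the atoms typically move with the noise, which prevents norm convergence. Leykekhman, Vexler and Walter [13] estimate discretization errors of the positions for sparse initial data, under a structural assumption on the optimal control. Linear rates in norm are known for $\ell^1$ regularization with a countable dictionary [9].

The closest result known to us is that of Elvira, Gribonval, Soussen and Herzet [7]. They show that, for certain Hilbert space kernels with a cusp, a greedy algorithm recovers atoms on the real line from exact data without separation. In higher dimensions they need further hypotheses. The observation that a cusp favors exact recovery should be credited to them. Testing a fourth order variational inequality with translates is a classical device in regularity theory, see Frehse [8]. To our knowledge, the threshold and the estimate (5) are new.

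The paper is organized as follows. Section 2 treats the optimality system and the behavior of the adjoint state at an atom. Section 3 proves Theorems 1 and 3, and Section 4 proves Theorem 2. Section 5 derives the consequences for the variational discretization of [10].

## 2 Continuous optimality system

### 2.1 State Equation

We write $z=(x,t)$ for points and $\xi=(\xi_x,\xi_t)$ for shifts, and put $\phi^\xi:=\phi(\cdot+\xi)$. Functions on $Q$ are extended by zero, and $\nabla$ is the spatial gradient. Let $\rho(z):=|x|+|t|^{1/2}$, and let $B_r(z)$ be the open ball for the metric $\rho(z-\zeta)$. Its volume is proportional to $r^{d+2}$. We use the exponents

$$
p:=\frac q{q-1},\qquad s:=\frac{d+2}q-d=2-\frac{d+2}p,\qquad \gamma:=qs=2-d(q-1).\tag{6}
$$

By (2) we have $0<s<\gamma<2$. Moreover, $\gamma\le1$ if and only if $q\ge1+1/d$.

Let $H$ be the heat kernel of $\mathbb R^d$, extended by zero to $t\le0$. It is smooth away from the origin and satisfies

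$$
H(rx,r^2t)=r^{-d}H(x,t),\qquad |\nabla^i\partial_t^kH|\le C\rho^{-d-i-2k}.\tag{7}
$$

The solution of (1) is $Su(z)=\int G(z,\zeta)\,du(\zeta)$, with the Dirichlet heat kernel $G(z,\zeta)=H(z-\zeta)-R(z,\zeta)$. The maximum principle gives $0\le G(z,\zeta)\le H(z-\zeta)$. Together with interior estimates, it also shows that $R$ and all its $\zeta$-derivatives are bounded for $z\in Q$ and $\zeta$ in any compact subset of $Q$.

By (7) and Minkowski's inequality, for all $z$, all $r>0$ and all $\mu\in\mathcal M$,

$$
\|H\|_{L^q(B_r(z))}\le Cr^s,\qquad \|S\mu\|_{L^q(B_r(z))}\le C\|\mu\|_{\mathcal M}\,r^s,\tag{8}
$$

with $C=C(d,q)$. For $\zeta\ne z$, the function $H(\cdot-\zeta)$ is bounded near $z$. Dominated convergence therefore gives the first of the following two estimates, and Hölder's inequality gives the second:

$$
\|S\mu\|_{L^q(B_r(z))}=o(r^s)\ \text{ if }\mu(\{z\})=0,\qquad \|e\|_{L^q(B_r(z))}\le C\|e\|_m\,r^{s+\beta}.\tag{9}
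$$

Here $\beta:=d-(d+2)/m>0$.

The adjoint operator $S^*f(\zeta)=\int_QG(z,\zeta)f(z)\,dz$ maps $L^p(Q)$ boundedly into the bounded continuous functions on $Q$. With $L:=-(\partial_t+\Delta)$ we have $LS^*f=f$. Interior regularity gives $\|S^*f\|_{W^{2,1}_p(Q')}\le C\|f\|_p$ for $Q'\subset\subset Q$. If $\phi\in W^{2,1}_p(Q)$ has compact support, then

$$
S^*L\phi=\phi,\qquad \int\phi\,d\mu=\int_Q S\mu\;L\phi .\tag{10}
$$

In particular, $S$ is injective. Also, a bounded sequence $\mu_n$ with $S\mu_n\to0$ in $L^q(Q)$ converges weakly-$*$ to zero.

Fix $\rho_0\in(0,\frac12]$ such that the $\rho_0$-neighborhood of $\bar Q_c$ is relatively compact in $Q$.

**Lemma 4.** *Let $z\in\bar Q_c$ and $\kappa\in(0,2)$. Suppose that $\|g\|_p\le M$ and $\|g\|_{L^p(B_r(z))}\le Mr^{\kappa-s}$ for $0<r\le1$. Put $\phi=S^*g$ and let $\rho=\rho(\xi)\le\rho_0$. With $C$ independent of $z$, $g$ and $\xi$, the following hold.*

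*(a) $|\phi(z+\xi)+\phi(z-\xi)-2\phi(z)|\le CM\rho^\kappa$.*

*(b) If $\kappa<1$, then $|\phi(z+\xi)-\phi(z)|\le CM\rho^\kappa$.*

*(c) If $\kappa>1$, then $\nabla\phi(z)$ exists, $|\nabla\phi(z)|\le CM$, and $|\phi(z+\xi)-\phi(z)-\nabla\phi(z)\cdot\xi_x|\le CM\rho^\kappa$.*

*If moreover $\|g\|_{L^p(B_r(z))}=o(r^{\kappa-s})$, then $CM\rho^\kappa$ may be replaced by $o(\rho^\kappa)$.*

*Proof.* The contribution of $R$ to $\phi$ is smooth. It adds $O(M\rho^2)$ to the remainders in (a) and (c), and $O(M\rho)$ in (b). So we may replace $G$ by the free kernel and take $z=0$.

Hölder's inequality gives $\int_{B_r}|g|\le CMr^{d+\kappa}$ for all $r>0$. Put $b_\rho:=-\int_{Q\setminus B_{2\rho}}g\,\nabla H$. Using (8) in $B_{2\rho}$, and Taylor's formula with (7) outside, we obtain

$$
|\phi(\xi)-\phi(0)-b_\rho\cdot\xi_x|\le C\rho^s\|g\|_{L^p(B_{2\rho})}+C\rho^2\sum_{k\ge1}(2^k\rho)^{-d-2}\int_{B_{2^{k+1}\rho}}|g|\le CM\rho^\kappa .
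$$

Adding the estimates for $\xi$ and $-\xi$ proves (a).

A shell $B_{2r}\setminus B_r$ contributes at most $CMr^{\kappa-1}$ to $b_\rho$. For $\kappa<1$ this gives $|b_\rho|\le CM\rho^{\kappa-1}$, hence (b). For $\kappa>1$, the limit $b_0$ exists, with $|b_0|\le CM$ and $|b_\rho-b_0|\le CM\rho^{\kappa-1}$. This gives (c). The last assertion follows by dominated convergence in the dyadic sums. ∎

**Lemma 5.** *Let $\chi\in C_c^\infty(Q)$. For all sufficiently small $\xi$, all $f\in L^p(Q)$ and $\psi=S^*f$,*

$$
\big\|L\big(\chi(\psi^\xi-\psi)\big)-\chi(f^\xi-f)\big\|_p\le C_\chi\,\rho(\xi)\,\|f\|_p .
$$

*Proof.* The function on the left equals $(L\chi)(\psi^\xi-\psi)-2\nabla\chi\cdot\nabla(\psi^\xi-\psi)$. After multiplying $\psi$ by a cutoff that equals one near $\operatorname{supp}\chi$, we may assume $\|\psi\|_{W^{2,1}_p(\mathbb R^{d+1})}\le C\|f\|_p$. For spatial shifts the estimate is then immediate. For temporal shifts, combine $\|\psi^\xi-\psi\|_{L^p}\le|\xi_t|\,\|\partial_t\psi\|_{L^p}$ with the interpolation inequality $\|\nabla w\|_{L^p}^2\le C\|w\|_{L^p}\|\nabla^2w\|_{L^p}$ for $w=\psi^\xi-\psi$. A general shift is a composition of the two. ∎

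### 2.2 Optimality Conditions

For $a,b\in\mathbb R$ let

$$
j(a):=|a|^{q-1}\operatorname{sgn}a,\qquad D(b,a):=\tfrac1q|b|^q-\tfrac1q|a|^q-j(a)(b-a).
$$

Since $q\le2$, we have the elementary inequalities

$$
|j(a)-j(b)|\le2|a-b|^{q-1},\qquad (j(a)-j(b))(a-b)\ge c\,|j(a)-j(b)|^p,\tag{11}
$$

$$
\tfrac{q-1}2\,|b-a|^2(|a|+|b|)^{q-2}\le D(b,a)\le2|b-a|^q .\tag{12}
$$

The operator $S$ is injective and is the adjoint of $S^*\colon L^p(Q)\to C(\bar Q_c)$. Hence $(P)$ has a unique solution, and it is characterized as in [4] and [10, Section 2]. With the residual $\omega:=y_{\rm d}-S\bar u$ and the adjoint state $v:=S^*j(\omega)$, the conditions are

$$
|v|\le\alpha\ \text{ on }\bar Q_c,\qquad v=\pm\alpha\ \text{ on }\operatorname{supp}\bar u^\pm.\tag{13}
$$

In the notation of [10], $v=-\bar w$. Any two pairs $(\bar u,v)$ and $(\hat u,\hat v)$ that satisfy (13) obey

$$
\int(\hat v-v)\,d(\hat u-\bar u)\ge0.\tag{14}
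$$

**Lemma 6.** *Fix $\alpha$, and let $y_{{\rm d},n}\to y_{\rm d}$ in $L^q(Q)$. Then $\omega_n\to\omega$ in $L^q(Q)$, $v_n\to v$ uniformly, and $\bar u_n\stackrel*\rightharpoonup\bar u$.*

*Proof.* By (11) and (14),

$$
c\|j(\omega_n)-j(\omega)\|_p^p\le\int(j(\omega_n)-j(\omega))(\omega_n-\omega)\le\int(j(\omega_n)-j(\omega))(y_{{\rm d},n}-y_{\rm d}).
$$

Thus $j(\omega_n)\to j(\omega)$ in $L^p(Q)$, which gives the first two assertions. The third follows from $S\bar u_n\to S\bar u$ and $\alpha\|\bar u_n\|_{\mathcal M}\le\frac1q\|y_{{\rm d},n}\|_q^q$. ∎

### 2.3 Sparsity Structure

From now on the data have the form (3), and we write

$$
\mu:=u^\dagger-\bar u,\qquad y:=S\mu,\qquad\text{so that}\quad \omega=y+e .
$$

**Lemma 7.** *Suppose that $v$ has a local maximum at $z\in Q_c$, and let $a=\mu(\{z\})$.*

*(a) We have $a\ge0$.*

*(b) If $\gamma>1$, then $\nabla v(z)$ exists and vanishes.*

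*(c) If $a>0$ and $\gamma\ne1$, then there is $c>0$ with $v(z+\xi)\le v(z)-c\rho(\xi)^\gamma$ for all small $\xi$.*

*Proof.* By (8) and (9), Lemma 4 applies to $j(\omega)$ with $\kappa=\gamma$, because $s(q-1)=\gamma-s$. This proves (b).

Choose coordinates with $z=0$, and let $\chi\in C^\infty_c(Q)$ be nonnegative and equal to one near $0$. Put $g:=j(\omega)-j(a)\chi H^{q-1}$. Near $0$, (11) gives

$$
|g|\le2\,|S(\mu-a\delta_0)-aR(\cdot,0)+e|^{q-1}.
$$

Hence $\|g\|_{L^p(B_r)}=o(r^{\gamma-s})$ by (9).

Next define $\Theta(\xi):=\int\chi\,D(H^{-\xi},H)$. For small $\xi$ we have

$$
\Theta(\xi)\ge c\rho(\xi)^\gamma .\tag{15}
$$

Indeed, by (7) the integral over $B_{2\rho(\xi)}$ equals $\rho(\xi)^\gamma\int_{B_2}D(H^{-\xi'},H)$ for some $\xi'$ with $\rho(\xi')=1$. The last integral is continuous in $\xi'$. It is positive because $H^{-\xi'}$ is bounded near the origin and $H$ is not.

The definition of $D$ gives

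$$
\int\chi H^{q-1}H^{-\xi}=\tfrac1q\int\chi^\xi H^q+\tfrac1p\int\chi H^q-\Theta(\xi).
$$

The first two terms on the right are smooth in $\xi$. Consequently, near $0$,

$$
v=S^*g+\psi-j(a)\Theta\qquad\text{with a smooth function }\psi .
$$

Lemma 4(a) now yields

$$
0\ge v(\xi)+v(-\xi)-2v(0)=-j(a)\big(\Theta(\xi)+\Theta(-\xi)\big)+o(\rho(\xi)^\gamma),
$$

and (a) follows from (15).

For $\gamma\ne1$, Lemma 4(b) and (c) give

$$
v(\xi)-v(0)=b\cdot\xi_x-j(a)\Theta(\xi)+o(\rho(\xi)^\gamma),
$$

where $b=0$ if $\gamma<1$. If $\gamma>1$ and $a>0$, this identity and (b) show that $\Theta$ has the spatial gradient $b/j(a)$ at $0$. Since $\Theta\ge0=\Theta(0)$, again $b=0$. Now (c) follows from (15). ∎

**Corollary 8.** *For every $z\in Q_c$, the number $\bar u(\{z\})$ lies in the closed interval between $0$ and $u^\dagger(\{z\})$.*

*Proof.* If $\bar u(\{z\})>0$, then $v$ has a local maximum at $z$ by (13), and Lemma 7(a) applies. If $\bar u(\{z\})<0$, reverse all signs. ∎

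So $(P)$ never creates a false atom in $Q_c$, and it remains to decide whether the true atoms survive. For a source (4) and fixed $\alpha$, we denote the surviving fraction by

$$
\theta_i(e):=\bar u(\{z_i\})/c_i\in[0,1].
$$

**Lemma 9.** *The function $\theta_i$ is upper semicontinuous on $L^m(Q)$, and the open set $\{\theta_i<1\}$ is dense.*

*Proof.* We may assume $c_i>0$. Let $e_n\to e$ with $\lim\theta_i(e_n)>0$. By Lemma 6, $v(z_i)=\alpha$. For large $n$ we thus have $v_n>0$, and hence $\bar u_n\ge0$, in a fixed ball around $z_i$. For continuous $\phi$ supported in this ball with $0\le\phi\le1=\phi(z_i)$, it follows that $\lim\bar u_n(\{z_i\})\le\int\phi\,d\bar u$. Shrinking the support of $\phi$ proves upper semicontinuity.

Suppose that $\theta_i=1$ in a neighborhood of some $e$. By Lemma 6 there is a ball $B_{2r_0}(z_i)\subset Q_c$, containing no other source, in which the optimal control is nonnegative for all $e'$ near $e$. The corresponding errors $\mu'$ are nonpositive in this ball and bounded in $\mathcal M$. Hence $S\mu'\le C_0$ in $B_{r_0}(z_i)$, with $C_0$ independent of $e'$.

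Take $e':=-C_0-1$ in $B_r(z_i)$ and $e':=e$ elsewhere. For small $r$ this is close to $e$ in $L^m(Q)$. Its adjoint state $v'$ satisfies $Lv'\le-1$ in $B_r(z_i)$ and has a local maximum at $z_i$. Mollifying $v'-\varepsilon|\cdot-z_i|^2$ for small $\varepsilon>0$ produces a smooth function $w$ with $Lw<0$ at an interior local maximum. This is impossible. ∎

## 3 Exact Identification

We estimate the quantity $\int\chi\,D(y^{-\xi},y)$ from above and from below. The first two lemmas hold for every $\mu\in\mathcal M$ and $y=S\mu$.

**Lemma 10.** *Let $\chi\in C_c^\infty(Q_c)$ and $v_0:=S^*j(y)$. For all sufficiently small $\xi$, independently of $\mu$,*

$$
\Big|\int\chi\,(v_0-v_0^\xi)\,d\mu-\int\chi\,D(y^{-\xi},y)\Big|\le C_\chi\,\rho(\xi)\,\|y\|_q^q .
$$

*Proof.* Put $f=j(y)$, so that $\|f\|_p\|y\|_q=\|y\|_q^q$. Write $\approx$ for equality up to an error of at most $C_\chi\rho(\xi)\|y\|_q^q$. By (10), Lemma 5 and $\|\chi^{\pm\xi}-\chi\|_\infty\le C_\chi\rho(\xi)$,

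$$
\int\chi(v_0-v_0^\xi)\,d\mu\approx\int\chi y\,(f-f^\xi)=\int f\,(\chi y-\chi^{-\xi}y^{-\xi})\approx\int\chi f\,(y-y^{-\xi}).
$$

We have $f(y-y^{-\xi})=D(y^{-\xi},y)+\frac1q(|y|^q-|y^{-\xi}|^q)$. Finally,

$$
\int\chi\,(|y|^q-|y^{-\xi}|^q)=\int(\chi-\chi^\xi)\,|y|^q\approx0 .\qquad∎
$$

**Lemma 11.** *For each $\vartheta\in(0,1]$ there are $c>0$ and $\Lambda\ge1$, depending only on $\vartheta,d,q$, with the following property. If $\rho=\rho(\xi)>0$, $B_{\Lambda\rho}(z)\subset Q$ and*

$$
\mu(\{z\})-\mu^-(B_\rho(z))\ge\vartheta\|\mu\|_{\mathcal M},
$$

*then*

$$
\int_{B_{\Lambda\rho}(z)}D(y^{-\xi},y)\ge c\,\|\mu\|_{\mathcal M}^q\,\rho^\gamma .
$$

*Proof.* By homogeneity we may assume $\|\mu\|_{\mathcal M}=1$. Let $n=\lceil2/\vartheta\rceil$ and $\Lambda=4n+1$. Rescaling a fixed bump function gives $\phi_0\in C_c^\infty(B_\rho(z))$ with $0\le\phi_0\le1=\phi_0(z)$ and $\|L\phi_0\|_p=C\rho^{-s}$. By hypothesis, $\int\phi_0\,d\mu\ge\vartheta$.

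Put $\phi_k:=\phi_0^{-k\xi}$ for $k\le 4n$. Since $\sqrt k\,\rho\le\rho(k\xi)\le k\rho$, these functions are supported in $B_{\Lambda\rho}(z)$, and $\phi_4,\phi_8,\dots,\phi_{4n}$ have disjoint supports. One of the latter therefore has $\mu$-integral at most $1/n\le\vartheta/2$. By telescoping and (10), there is $k\in\{1,\dots,4n\}$ with

$$
\frac\vartheta{8n}\le\int(\phi_{k-1}-\phi_k)\,d\mu=\int(y^{-\xi}-y)\,L\phi_k .
$$

Hence $\|y^{-\xi}-y\|_{L^q(B)}\ge c\rho^s$ for $B=B_\rho(z+k\xi)$. By (12), Hölder's inequality and (8),

$$
\int_BD(y^{-\xi},y)\ge c\,\|y^{-\xi}-y\|_{L^q(B)}^2\,\big\||y^{-\xi}|+|y|\big\|_{L^q(B)}^{q-2}\ge c\rho^{2s+(q-2)s}=c\rho^\gamma.\qquad∎
$$

We now return to $\mu=u^\dagger-\bar u$ and use optimality to choose the shift.

**Lemma 12.** *Let $\gamma\le1$, $z\in Q_c$ and $\vartheta\in(0,1]$. Let $\chi\in C_c^\infty(Q_c)$ satisfy $0\le\chi\le1$ and $\chi=1$ near $z$. There are $c_\vartheta>0$, depending only on $\vartheta,d,q$, and $C_*$, independent of $\alpha,u^\dagger,e$, with the following property. Suppose that $a:=\mu(\{z\})$ satisfies*

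$$
a>C_*\|y\|_q,\qquad a\ge\vartheta\|\mu\|_{\mathcal M},\qquad a\ge4\,|u^\dagger|(\operatorname{supp}\chi\setminus\{z\}).
$$

*Then there is a shift $\xi$ with $0<\rho(\xi)\le\rho_0$ such that*

$$
c_\vartheta\,a^q\le C_*\big(\|y\|_q^q+\|e\|_m^{q-1}\|\mu\|_{\mathcal M}\big)+\rho(\xi)^{-\gamma}\int_{\bar Q_c\setminus\{z\}}\chi\,(v-v^\xi)\,du^\dagger.\tag{16}
$$

*Proof.* Let $\Lambda$ be the constant of Lemma 11 for $\vartheta/4$. Fix $r_1\le\rho_0$ so small that $\chi=1$ on $B_{\Lambda r_1}(z)$, and that for $\rho(\xi)\le r_1$ Lemma 10 applies and $\operatorname{supp}\chi+\xi\subset Q_c$. We proceed in three steps.

**I –** *Choice of the shift.* Let $\nu$ be the restriction of $\bar u^+$ to $\bar Q_c\setminus\{z\}$. For $r\le r_1$ we have $\mu^-(B_r(z))\le\nu(B_r(z))+a/4$. Fix $\phi\in C_c^\infty(B_{r_1}(z))$ with $0\le\phi\le1=\phi(z)$. If $C_*\ge4\|L\phi\|_p$, then

$$
\tfrac34a-\nu(B_{r_1}(z))\le\int\phi\,d\mu\le\|L\phi\|_p\|y\|_q<\tfrac14a .
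$$

So $\nu(B_{r_1}(z))>a/2$. Since $\nu(\{z\})=0$, the radius

$$
\rho:=\sup\{r>0:\nu(B_r(z))\le a/2\}
$$

lies in $(0,r_1]$. The balls are open, so $\nu(B_\rho(z))\le a/2$. Every larger ball has greater mass. By compactness, $\operatorname{supp}\nu$ therefore contains a point $z+\xi$ with $\rho(\xi)=\rho$. By (13),

$$
v(z+\xi)=\alpha .\tag{17}
$$

Furthermore, $\mu(\{z\})-\mu^-(B_\rho(z))\ge a/4\ge\frac\vartheta4\|\mu\|_{\mathcal M}$. Lemma 11 gives

$$
\int\chi\,D(y^{-\xi},y)\ge c_\vartheta\,a^q\rho^\gamma.\tag{18}
$$

**II –** *The sign coming from optimality.* On $\operatorname{supp}\chi$ we have $|v^\xi|\le\alpha$, so (13) implies $\int\chi(v-v^\xi)\,d\bar u\ge0$. Corollary 8 and $a>0$ give $u^\dagger(\{z\})>0$. By (17), $v(z)-v^\xi(z)\le0$. Therefore

$$
\int\chi(v-v^\xi)\,d\mu\le\int_{\bar Q_c\setminus\{z\}}\chi(v-v^\xi)\,du^\dagger .\tag{19}
$$

**III –** *The noise.* Write $v=v_0+v_1$, where $v_1=S^*g$ and $g=j(y+e)-j(y)$. By (11), $|g|\le2|e|^{q-1}$. By (9), Lemma 4 applies at every point of $\bar Q_c$, with $M=C\|e\|_m^{q-1}$ and any positive $\kappa\le\gamma+\beta(q-1)$. If $\gamma<1$ we use part (b) with $\kappa=\gamma$. If $\gamma=1$ we use part (c) with some $\kappa>1$. In both cases

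$$
|v_1-v_1^\xi|\le C\|e\|_m^{q-1}\rho^\gamma\qquad\text{on }\bar Q_c .
$$

Combining this with (18), Lemma 10 and (19), we obtain

$$
c_\vartheta a^q\rho^\gamma\le C_\chi\,\rho\,\|y\|_q^q+C\|e\|_m^{q-1}\|\mu\|_{\mathcal M}\,\rho^\gamma+\int_{\bar Q_c\setminus\{z\}}\chi(v-v^\xi)\,du^\dagger .
$$

Since $\gamma\le1$, we have $\rho\le\rho^\gamma$, and (16) follows. ∎

*Proof of Theorem 1.* Put $\lambda:=\alpha^{1/(q-1)}+\|e\|_m^q/\alpha$. Young's inequality gives $\|e\|_m\le\lambda$.

**I –** *The state error.* This step is the usual source condition argument [2], and it is valid for all $q$ in (2). Choose $\eta\in C_c^\infty(Q)$ with $|\eta|\le1$ and $\eta(z_i)=\operatorname{sgn}c_i$. Then

$$
\|u^\dagger\|_{\mathcal M}-\|\bar u\|_{\mathcal M}\le\int\eta\,d\mu\le\|L\eta\|_p\|y\|_q .
$$

The inequality $J(\bar u)\le J(u^\dagger)$ reads

$$
\tfrac1q\|y+e\|_q^q+\alpha\|\bar u\|_{\mathcal M}\le\tfrac1q\|e\|_q^q+\alpha\|u^\dagger\|_{\mathcal M}.\tag{20}
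$$

Together these give $\|y\|_q^q\le C\|e\|_m^q+C\alpha\|y\|_q$. From this and (20) we conclude

$$
\|y\|_q\le C\lambda,\qquad\|\bar u\|_{\mathcal M}\le\|u^\dagger\|_{\mathcal M}+C\lambda .\tag{21}
$$

**II –** *Reduction to one atom.* By Corollary 8, $a_i:=|\mu(\{z_i\})|=|c_i|-|\bar u(\{z_i\})|$. So (21) bounds the mass of $|\bar u|$ outside $\{z_1,\dots,z_N\}$ by $\sum_ia_i+C\lambda$. With $a:=\max_ia_i$ we get

$$
\|\mu\|_{\mathcal M}\le2Na+C\lambda .
$$

It remains to show $a\le C\lambda$.

**III –** *The largest defect.* For each $i$ fix a cutoff $\chi_i$ as in Lemma 12 for the point $z_i$, whose support contains no other source. Reversing all signs if necessary, we may assume $a=\mu(\{z_i\})$ for some $i$.

If $a/\lambda$ exceeds a sufficiently large constant, then $\|\mu\|_{\mathcal M}\le3Na$ and, by (21), Lemma 12 applies with $\vartheta=1/(3N)$. The last integral in (16) vanishes, so

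$$
a^q\le C\big(\lambda^q+\lambda^{q-1}a\big).
$$

As $q>1$, this implies $a\le C\lambda$ and proves (5). The statement on the atoms follows from (5) and Corollary 8. ∎

*Proof of Theorem 3.* By Corollary 8, each summand is at most $|u^\dagger(\{z\})|$. By dominated convergence and symmetry, it suffices to show $\mu_n(\{z\})\to0$ at a point $z\in Q_c$ with $u^\dagger(\{z\})>0$.

Suppose instead that $\mu_n(\{z\})\ge a_0>0$ along a subsequence. From (20) we obtain $\|y_n\|_q\to0$ and $\|\mu_n\|_{\mathcal M}\le M$ for some $M$. Since $\gamma<1$, Lemma 4(b) together with (8) and (9) gives

$$
|v_n-v_n^\xi|\le C_1\rho(\xi)^\gamma\quad\text{on }\bar Q_c\quad\text{for }\rho(\xi)\le\rho_0,
$$

with $C_1$ independent of $n$. Put $\vartheta=a_0/M$. Choose $\chi$ with so small a support that $\varepsilon:=|u^\dagger|(\operatorname{supp}\chi\setminus\{z\})$ satisfies $4\varepsilon\le a_0$ and $C_1\varepsilon<c_\vartheta a_0^q$. This is possible because $c_\vartheta$ does not depend on $\chi$.

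Lemma 12 applies for large $n$. Passing to the limit in (16) gives $c_\vartheta a_0^q\le C_1\varepsilon$, a contradiction. ∎

**Remark 13.** The power of $\alpha$ in (5) is optimal. If $e=0$ and $\bar u\ne0$, then $\alpha=\max_{\bar Q_c}|v|\le C\|\mu\|_{\mathcal M}^{q-1}$.

Theorem 1 is false for $q\le m<1+2/d$. Take $u^\dagger=\delta_z$ and $e=S(\delta_{z'}-\delta_z)$ with $z'\ne z$. Then $\|e\|_m\to0$ as $z'\to z$. However, $y_{\rm d}=S\delta_{z'}$, so $\bar u$ has no atom at $z$ by Corollary 8. We do not treat $m=1+2/d$.

## 4 Loss of the Point Sources

In this section $q<1+1/d$, that is, $\gamma>1$. By Lemma 7(b), an atom can then survive only if the additional condition $\nabla v(z_i)=0$ holds.

*Proof of Theorem 2(a).* An upper semicontinuous function on a complete metric space is continuous on a dense $G_\delta$ set. By Lemma 9, there is thus a dense $G_\delta$ subset of $L^m(Q)$ at whose points every $\theta_i$ is continuous and less than one. In view of Corollary 8, it suffices to show $\theta_i(e)=0$ at these points.

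Suppose that $0<\theta_i(e)<1$ at such a point. We may assume $c_i>0$, and we write $z=z_i$.

**I –** *A perturbation that tilts the adjoint state.* By Lemma 7(c) there is a ball $B=B_{r_0}(z)\subset\subset Q_c$, with $r_0\le\rho_0$ and no other source in $\bar B$, such that

$$
0<v(z+\xi)\le\alpha-c_*\rho(\xi)^\gamma\qquad\text{for }\rho(\xi)\le r_0,\tag{22}
$$

where $c_*>0$. In particular, $\operatorname{supp}\bar u\cap\bar B=\{z\}$.

Choose $\phi\in C_c^\infty(B)$ with $\phi(x,t)=b\cdot(x-x_i)$ near $z$, where $b\ne0$. For $\varepsilon\in(0,1)$ put

$$
\omega_\varepsilon:=j^{-1}\big(j(\omega)+\varepsilon L\phi\big),\qquad e_\varepsilon:=e+\omega_\varepsilon-\omega .
$$

The support of $L\phi$ is a compact subset of $B\setminus\{z\}$, so $S\mu$ is bounded there. On this set $|\omega_\varepsilon|\le C(1+|e|)$, and elsewhere $\omega_\varepsilon=\omega$. By dominated convergence, $e_\varepsilon\to e$ in $L^m(Q)$ as $\varepsilon\to0$. By construction,

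$$
\omega_\varepsilon=Su^\dagger+e_\varepsilon-S\bar u,\qquad S^*j(\omega_\varepsilon)=v+\varepsilon\phi .\tag{23}
$$

Let $\hat u,\hat\omega,\hat v$ be the optimal control, residual and adjoint state for the noise $e_\varepsilon$.

**II –** *For small $\varepsilon$, the support of $\hat u$ in $\bar B$ is $\{z\}$.* By Lemma 6, $\hat u\ge0$ in a fixed neighborhood of $\bar B$, and hence $\limsup_{\varepsilon\to0}\hat u(\bar B)\le\bar u(\bar B)=\bar u(\{z\})$. Continuity of $\theta_i$ at $e$ gives $\hat u(\{z\})\to\bar u(\{z\})$. It follows that $|\hat u-\bar u|(\bar B)\to0$.

The part of $\hat u-\bar u$ outside $\bar B$ is bounded in $\mathcal M$, so its state is uniformly bounded in $B_{r_0/2}(z)$. With (8) and (9) we find, for $r\le r_0/2$,

$$
r^{-s}\|\hat\omega-\omega\|_{L^q(B_r(z))}\le C\big(|\hat u-\bar u|(\bar B)+\|e_\varepsilon-e\|_m+r^d\big).
$$

Since also $\|\hat\omega-\omega\|_q\to0$, the left hand side tends to zero uniformly in $r\in(0,1]$. By (11), Lemma 4(c) applies to $j(\hat\omega)-j(\omega)$ with $\kappa=\gamma$ and a constant $M_\varepsilon\to0$.

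Both controls have a positive atom at $z$. Hence $\hat v(z)=v(z)=\alpha$, and $\nabla\hat v(z)=\nabla v(z)=0$ by Lemma 7(b). We obtain

$$
|\hat v-v|(z+\xi)\le CM_\varepsilon\,\rho(\xi)^\gamma\qquad\text{for }\rho(\xi)\le r_0 .
$$

For small $\varepsilon$, this and (22) give $0<\hat v<\alpha$ on $\bar B\setminus\{z\}$. The claim follows from (13).

**III –** *The contradiction.* Since $\phi(z)=0$, step II gives $\int\phi\,d\hat u=\int\phi\,d\bar u=0$. By (23) and (14),

$$
\int\big(j(\hat\omega)-j(\omega_\varepsilon)\big)(\hat\omega-\omega_\varepsilon)=\int(\hat v-v-\varepsilon\phi)\,d(\bar u-\hat u)\le0 .
$$

Thus $\hat\omega=\omega_\varepsilon$ and $\hat v=v+\varepsilon\phi$. But then $\nabla\hat v(z)=\varepsilon b\ne0$. ∎

*Proof of Theorem 2(b).* For $x\in\Omega_c\setminus\{x_1\}$, let $J_x$ be the objective functional with $y_{\rm d}=S(\delta_{(x,t_1)}-\delta_{z_1})$. Define

$$
\operatorname{cap}(x):=\inf\big\{\|f\|_p^p:\ |S^*f|\le1\text{ on }\bar Q_c,\ \ S^*f(x,t_1)=1,\ \ S^*f(z_1)=-1\big\}.
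$$

This is finite by (10). Since $qs=\gamma>1$, we can fix $\kappa$ with $1/q<\kappa<\min\{s,1\}$. For nearby points $z,z'\in\bar Q_c$, Lemma 4(b) and duality give

$$
|S^*f(z')-S^*f(z)|\le C\|f\|_p\,\rho(z'-z)^\kappa,\qquad\|S(\delta_{z'}-\delta_z)\|_q\le C\rho(z'-z)^\kappa.\tag{24}
$$

**I –** *The function $\operatorname{cap}$ has a nonzero gradient on a set of positive measure.* Fix $x_*\in\Omega_c\setminus\{x_1\}$. Choose $\chi\in C_c^\infty(Q_c)$ with $0\le\chi\le1$, $\chi(z_1)=0$, and $\chi=1$ near $(x_*,t_1)$. Let $x,x'$ be close to $x_*$, let $f$ be admissible for $x$, and put $\eta=S^*f$ and $\xi=(x-x',0)$. The function

$$
f':=f+L\big(\chi(\eta^\xi-\eta)\big)
$$

satisfies $S^*f'=(1-\chi)\eta+\chi\eta^\xi$, so it is admissible for $x'$. By convexity,

$$
\|(1-\chi)f+\chi f^\xi\|_p^p\le\int(1-\chi+\chi^{-\xi})\,|f|^p .
$$

With Lemma 5 we get $\|f'\|_p^p\le(1+C|x-x'|)\|f\|_p^p$. Hence $\operatorname{cap}$ is locally Lipschitz.

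By (24), $\operatorname{cap}(x)\to\infty$ as $x\to x_1$. So $\operatorname{cap}$ is not locally constant, and the claim follows from Rademacher's theorem.

**II –** *If both atoms survive at a point of differentiability, the gradient vanishes.* Let $f$ be admissible for $x'$ and let $u\in\mathcal M$. Young's inequality gives

$$
J_{x'}(u)\ge\alpha\int f\,S(\delta_{(x',t_1)}-\delta_{z_1}-u)-\tfrac{\alpha^p}p\|f\|_p^p+\alpha\|u\|_{\mathcal M}\ge2\alpha-\tfrac{\alpha^p}p\|f\|_p^p .
$$

Suppose that for some $\alpha>0$ the minimizer $\bar u$ of $J_x$ has atoms at both $z=(x,t_1)$ and $z_1$. By Corollary 8 and (13), $f=j(\omega)/\alpha$ is admissible for $x$. For this $f$, with $x'=x$ and $u=\bar u$, both inequalities above are equalities. With $z'=(x',t_1)$ we therefore have

$$
\tfrac{\alpha^p}p\big(\operatorname{cap}(x)-\operatorname{cap}(x')\big)\le J_{x'}(\bar u)-J_x(\bar u)=v(z')-v(z)+\int D\big(\omega+S(\delta_{z'}-\delta_z),\omega\big).
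$$

Here $v(z')\le\alpha=v(z)$. By (12) and (24), the integral is at most $C|x'-x|^{\kappa q}=o(|x'-x|)$. Thus $\nabla\operatorname{cap}(x)=0$ if $\operatorname{cap}$ is differentiable at $x$.

On the set found in step I, at least one of the two atoms is therefore missing for every $\alpha>0$. This gives $\|\bar u-u^\dagger\|_{\mathcal M}\ge1$. ∎

**Remark 14.** The experiments in [10] use $d=1$ and $q=\frac43$, which is below the threshold. Their source lies on the symmetry axis of the problem, where $\nabla v=0$ holds automatically.

**Remark 15.** Sections 2–4 apply equally to the Poisson equation with Dirichlet conditions on a bounded Lipschitz domain in $\mathbb R^n$, $n\ge3$, with a relatively compact control subdomain. Put $d=n-2$ and $L=-\Delta$, let $H$ be the Newtonian kernel and $\rho$ the Euclidean norm, and omit the time variable. Balls again have volume proportional to $r^{d+2}$, and (7)–(10) and the properties of $R$ remain valid. Under (2) and (3), the threshold becomes $q=(n-1)/(n-2)$. In particular, (5) holds for $L^2$ tracking in three dimensions, with noise in $L^m$, $m>3$.

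## 5 Variational Discretization

We now examine how sparse the discrete controls of [10] remain under mesh refinement.

**Assumption 16.** *The domain $\Omega$ is a rectangular box and $d\le3$. The triangulations are quasi-uniform with mesh size $h$. The time grid is uniform with step $\tau$, and $\tau/h^2$ stays between two positive constants. The set $\bar Q_c$ is a union of space-time cells.*

Put $\sigma=(\tau,h)$, and let $Y_h\subset H_0^1(\Omega)$ be the space of continuous, piecewise linear functions. The space $\mathcal Y_\sigma$ consists of the $Y_h$-valued functions that are piecewise constant in time. The space $\mathcal W_\sigma$ consists of those that are continuous and piecewise linear in time and vanish at $T$. The discrete state $S_\sigma u\in\mathcal Y_\sigma$ is defined by

$$
\int_Q\big(-S_\sigma u\,\partial_tw_\sigma+\nabla S_\sigma u\cdot\nabla w_\sigma\big)=\int w_\sigma\,du\qquad\text{for all }w_\sigma\in\mathcal W_\sigma .
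$$

The variational discretization [10, 11] of $(P)$ is

$$
\min_{u\in\mathcal M}\ \tfrac1q\|S_\sigma u-y_{{\rm d},\sigma}\|_q^q+\alpha\|u\|_{\mathcal M}.\tag{$P_\sigma$}
$$

We allow any data with $\|y_{{\rm d},\sigma}-y_{\rm d}\|_q\le Ch^s$. By (8), this permits cutting off the singularities of a source (4) at the scale of the mesh.

As shown in [10, Section 3], $(P_\sigma)$ has a solution $\bar u_\sigma$ that is a combination of Dirac measures at grid nodes. We call a node *active* if its coefficient is nonzero.

**Theorem 17.** *Let Assumption 16, (3) and (4) hold, and fix $\alpha$ and $e$.*

*(a) Let $q>1+1/d$ and $0<\theta_i(e)<1$. There are $r_0,C>0$ such that, for all small $h$, every active node $(x,t)\in B_{r_0}(z_i)$ satisfies*

$$
|x-x_i|\le Ch,\qquad|t-t_i|\le C\tau .
$$

*The number of these nodes is bounded independently of the mesh, and the sum of their coefficients converges to $\bar u(\{z_i\})$.*

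*(b) Suppose that $\bar u$ has no atom in $Q_c$, and let $U\subset\subset Q_c$ be open. The largest modulus of a coefficient in $U$ tends to zero as $h\to0$. If $|\bar u|(U)>0$, the number of active nodes in $U$ tends to infinity.*

Both cases are generic in their range of $q$. For $q>1+1/d$, Theorem 1 gives $\theta_i(e)>0$ once the right hand side of (5) is small, and Lemma 9 gives $\theta_i(e)<1$ on an open dense set. For $q<1+1/d$, the hypothesis of (b) holds generically by Theorem 2(a). Moreover, (10) and (21) give $|\bar u|(U)>0$ for any fixed neighborhood $U$ of a source, once $\alpha$ and $\|e\|_m^q/\alpha$ are small.

The proof needs an error estimate for the adjoint equation. Put $E_\sigma:=S_\sigma^*-S^*$.

**Lemma 18.** *Let Assumption 16 hold, and let $1+d/2<\ell<d+2$, with $\ell=2$ if $d=1$. Then*

$$
\|E_\sigma f\|_\infty\le Ch^{2-(d+2)/\ell}\,\|f\|_\ell .
$$

*Proof.* Let $P_h$ be the $L^2$ projection, $R_h$ the Ritz projection and $\Delta_h$ the discrete Laplacian. Let $\Pi_\tau$ denote averaging over the time intervals and $\mathcal I_\tau$ nodal interpolation in time. The function $w_\sigma=S_\sigma^*f\in\mathcal W_\sigma$ solves

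$$
L_\sigma w_\sigma:=-\partial_tw_\sigma-\Delta_h\Pi_\tau w_\sigma=P_h\Pi_\tau f .
$$

This is the implicit midpoint rule, run backward in time. It has discrete maximal regularity, uniformly in $h$ and $\tau$:

$$
\|\partial_t\psi\|_\ell+\|\Delta_h\Pi_\tau\psi\|_\ell\le C\|L_\sigma\psi\|_\ell\qquad\text{for all }\psi\in\mathcal W_\sigma .\tag{25}
$$

For $d=2,3$, this follows from the maximal regularity of $\Delta_h$ [14, Theorem 1.1] and from [12, Theorem 5.1 and Section 6], applied to the one-stage Gauss method. For $\ell=2$ it follows by expanding the square on the right, since the mixed term equals $\|\nabla\psi(0)\|_{L^2(\Omega)}^2$.

We also use the stability of $P_h$ in $L^\ell$ and $L^\infty$, inverse estimates, and the bound $\|P_hw-R_hw\|_{L^\ell(\Omega)}\le Ch^2\|w\|_{W^{2,\ell}(\Omega)}$ for $\ell\ge2$. For the last of these, see [14, Remark 2.1].

Let $w=S^*f$ and $\kappa=2-(d+2)/\ell\in(0,1)$. Odd reflection across the faces of the box gives $\|w\|_{W^{2,1}_\ell(Q)}\le C\|f\|_\ell$. By the parabolic Sobolev embedding, $w$ is $\kappa$-Hölder continuous with respect to $\rho$, with constant $C\|f\|_\ell$. Hence

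$$
\|w-\mathcal I_\tau P_hw\|_\infty\le Ch^\kappa\|f\|_\ell .
$$

Put $\psi:=w_\sigma-\mathcal I_\tau P_hw$. Since $\partial_t\mathcal I_\tau=\Pi_\tau\partial_t$ and $P_h\Delta=\Delta_hR_h$, we have

$$
L_\sigma\psi=\Delta_hg,\qquad g:=\Pi_\tau(\mathcal I_\tau P_hw-R_hw),\qquad\|g\|_\ell\le C(\tau+h^2)\|f\|_\ell .
$$

As in the semidiscrete argument of [14], we apply (25) to $\Delta_h^{-1}\psi$. This gives $\|\Delta_h^{-1}\partial_t\psi\|_\ell+\|\Pi_\tau\psi\|_\ell\le Ch^2\|f\|_\ell$. The norm of $\Delta_h$ in $L^\ell$ is at most $Ch^{-2}$, so

$$
\|\psi\|_\ell\le\|\Pi_\tau\psi\|_\ell+\tau\|\partial_t\psi\|_\ell\le Ch^2\|f\|_\ell .
$$

The inverse estimate $\|\psi\|_\infty\le C(h^d\tau)^{-1/\ell}\|\psi\|_\ell$ completes the proof. ∎

*Proof of Theorem 17.* Put $f=j(\omega)$, $f_\sigma=j(y_{{\rm d},\sigma}-S_\sigma\bar u_\sigma)$ and $v_\sigma=S_\sigma^*f_\sigma$. The pair $(\bar u_\sigma,v_\sigma)$ satisfies (13), and comparison with the zero control shows that $\bar u_\sigma$ is bounded in $\mathcal M$. Let $X:=\|f-f_\sigma\|_p$, and let $\|E_\sigma\|$ be the operator norm from $L^p(Q)$ to $L^\infty(Q)$. Lemma 18 with some $\ell\le p$ shows $\|E_\sigma\|\to0$.

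**I –** *Convergence, and proof of (b).* By (11),

$$
cX^p\le\int(f-f_\sigma)(y_{\rm d}-y_{{\rm d},\sigma})+\int E_\sigma f\,d\bar u_\sigma-\int E_\sigma f_\sigma\,d\bar u-\int(v-v_\sigma)\,d(\bar u-\bar u_\sigma).
$$

With (14) this yields

$$
X^p\le C\|E_\sigma f\|_\infty+C\big(h^s+\|E_\sigma\|\big)X .\tag{26}
$$

So $X\to0$. It follows that $v_\sigma\to v$ uniformly and $S_\sigma\bar u_\sigma\to S\bar u$ in $L^q(Q)$. Since $\|(S_\sigma-S)\bar u_\sigma\|_q\le C\|E_\sigma\|$, we get $\bar u_\sigma\stackrel*\rightharpoonup\bar u$. By (13), also

$$
|\bar u_\sigma|=\alpha^{-1}v_\sigma\bar u_\sigma\stackrel*\rightharpoonup\alpha^{-1}v\bar u=|\bar u| .
$$

If a sequence of coefficients in $U$ stayed away from zero, then $|\bar u|$ would have an atom in $\bar U$. Together with $\liminf|\bar u_\sigma|(U)\ge|\bar u|(U)$, this proves (b).

**II –** *The error of the adjoint state for $\gamma<1$.* Put $\ell_*=(d+2)/(2-\gamma)$. As $s<\gamma<1$, we have $p<\ell_*<d+2$. In particular, Lemma 18 gives $\|E_\sigma\|\le Ch^s$.

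By (7), $H$ belongs to the weak Lebesgue space $L^{1+2/d,\infty}$. This space is normable, so it also contains $\omega=S\mu+e$. Hence $|\{|f|>k\}|\le Ck^{-\ell_*}$ for all $k>0$. Split $f$ at the height $k=h^{\gamma-2}$ and fix $\ell\in(\ell_*,d+2)$. Then

$$
\|f\,1_{\{|f|>k\}}\|_p\le Ch^{\gamma-2+(d+2)/p},\qquad\|f\,1_{\{|f|\le k\}}\|_\ell\le Ch^{\gamma-2+(d+2)/\ell}.
$$

Applying Lemma 18 to both parts gives $\|E_\sigma f\|_\infty\le Ch^\gamma$. Now (26) and Young's inequality give $X\le Ch^{\gamma/p}=Ch^{\gamma-s}$, and therefore $\|E_\sigma f_\sigma\|_\infty\le Ch^\gamma$.

We have $v_\sigma-v=S^*(f_\sigma-f)+E_\sigma f_\sigma$. Lemma 4(b) with $\kappa=s$ thus yields, for $\rho=\rho(\xi)\le\rho_0$,

$$
\big|(v_\sigma-v)(z_i+\xi)-(v_\sigma-v)(z_i)\big|\le C\big(h^{\gamma-s}\rho^s+h^\gamma\big).\tag{27}
$$

**III –** *Proof of (a).* We may assume $c_i>0$. Since $0<\theta_i(e)<1$, Lemma 7(c) gives (22) at $z=z_i$ for some $r_0\le\rho_0$ with $B_{r_0}(z_i)\subset\subset Q_c$. For small $h$ we have $v_\sigma>0$ on this ball. An active node $z_i+\xi$ in it therefore satisfies $v_\sigma(z_i+\xi)=\alpha\ge v_\sigma(z_i)$. By (22) and (27),

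$$
c_*\rho^\gamma\le v(z_i)-v(z_i+\xi)\le C\big(h^{\gamma-s}\rho^s+h^\gamma\big).
$$

Since $s<\gamma$, this forces $\rho\le Ch$, that is, $|\xi_x|\le Ch$ and $|\xi_t|\le C\tau$. By Assumption 16, only a bounded number of nodes satisfy these inequalities.

Finally, test $\bar u_\sigma\stackrel*\rightharpoonup\bar u$ with a cutoff that is supported in $B_{r_0}(z_i)$ and equals one near $z_i$. This shows that the sum of the coefficients converges to $\bar u(\{z_i\})$. ∎

Theorems 3 and 17(a) leave open the borderline case $q=1+1/d$, where Lemma 4(b) and Lemma 7(c) are not available with the exponent $\gamma$.
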